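# Site order and bandwidth in the sequential Bootstrap for spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential Bootstrap of García-Soidán, Menezes and Rubiños visits $k$ target sites from the center outwards. Each value is copied from an observed location that reproduces, up to a bandwidth $h$, the lag from the previous site. We ask what this scheme estimates when the sites fill, more and more densely, a ball or cube of growing linear size $R$ in dimension $d\ge2$. The process is stationary and mixing, with no nugget effect, and is observed on a fine grid or under a uniform design much denser than the target sites. For $R\ll h^2k\ll R^2$, the limiting variogram of the replicates is flat. If the target region is small relative to the observation window, the limit law of the Bootstrap mean then has exactly twice the correct variance. If it is the whole window, wrapped periodically, the Bootstrap mean is consistent, and for nonnegative covariances it is consistent in no other range. For small regions, a Hilbert-type order recovers both the law of the mean and the variogram whenever $h^2k\ll R^2/(\log R)^2$.

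**Keywords** Random walk · Resampling method · Site ordering · Spatial data · Variogram

**Mathematics Subject Classification** 62G09 · 62M30

## 1 Introduction

A Bootstrap method for spatial data must transfer the dependence of the observed process to the replicates. This is usually done by copying blocks (Hall 1985; Lahiri and Zhu 2006) or by attaching dependent random weights to the data (Sengupta et al. 2015; Kurisu et al. 2024). In both cases the user chooses the distance over which dependence is retained, and validity for the mean over a growing region is well understood. García-Soidán et al. (2014) proposed a scheme with no such distance, which builds a replicate site by site by matching the lag between consecutive sites. Their consistency argument keeps the target sites fixed, so it does not cover spatial averages over a growing region.

The scheme needs the sites to be ordered, and its authors supply a rule in their Remark 4. For fixed sites, this rule plays no part in consistency. The order is known to affect sequential Gaussian methods, mainly from numerical comparisons (Guinness 2018; Nussbaumer et al. 2018). Levina and Bickel (2006) proved consistency of sequential resampling on a lattice, for schemes that match neighboring values. To our knowledge, no limit law is available for the lag-matching scheme when the number of sites grows.

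This work determines that law for the mean and shows how it depends on the order. The matching errors accumulate as a random walk, while the ordering rule sweeps the region radially. Together they create a hidden block length, proportional to $h^2k/R$, which decides whether the Bootstrap is valid. We follow the usual approach to random walks in random scenery (Kesten and Spitzer 1979; Bolthausen 1989), conditioning on the walk and studying its self-intersections. Here the steps shrink and the drift comes from a greedy geometric rule, which must be analyzed first.

## 2 The sequential resampling scheme

Let $Z$ be observed at $t_1,\dots,t_n$ in $D=[-\lambda/2,\lambda/2)^d$, with $d\ge2$, and let $s_1,\dots,s_k$ be the target sites. For a kernel $K$ and a nonrandom bandwidth $h$, write
$$K_j(t,t')=K\left(\frac{t'-t-(s_{j+1}-s_j)}{h}\right),$$
where the numerator is reduced to $D$ modulo $\lambda\mathbb Z^d$. With a constant trend and a common bandwidth, the algorithm of García-Soidán et al. (2014, Sect. 3) is as follows.

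1. Label the sites so that each $s_j$ is, among $s_j,\dots,s_k$, a closest one to their center of mass. We call this the *center-out order*.
2. Draw $(i_1,i_2)$ with probability proportional to $K_1(t_{i_1},t_{i_2})$.
3. For $j=2,\dots,k-1$, draw $i_{j+1}$ with probability proportional to $K_j(t_{i_j},t_{i_{j+1}})$.
4. Set $Z^*(s_j)=Z(u_j)$, where $u_j=t_{i_j}$ is called the *donor* of $s_j$.

If all weights vanish at some step, the draw is made uniformly. All limits are taken as $n\to\infty$, under the following hypotheses.

**(i)** $Z$ is measurable and strictly stationary on $\mathbb R^d$, with mean $\mu$ and continuous covariance $C$. For some $\ell>2$ and $a>d\ell/(\ell-2)$, we have $E|Z(0)|^\ell<\infty$ and $\alpha(r)=O(r^{-a})$. Here $\alpha(r)$ is the supremum of the strong mixing coefficients between a union of two unit cubes and any set at distance at least $r$ from it. Also, $\sigma^2=\int C>0$.

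**(ii)** $K$ is a continuous radial density supported in the unit ball, and $h\to0$. We put $\kappa=\int z_1^2K(z)\,dz$.

**(iii)** The target sites are nonrandom and lie in $G=RA\subset D$, where $R\to\infty$ and $A$ is the centered ball or cube of volume one. The set $G$ splits into $k$ cells of equal volume, each lying within distance $\delta$ of its own site, with $\delta(\log R)^4\to0$. Hence $\nu=k/R^d\to\infty$.

**(iv)** With $m=nh^d/\lambda^d$, one of two designs is used.

- *Grid design.* The $t_i$ are the points of $\Delta\mathbb Z^d\cap D$, where $\lambda/\Delta$ is an integer. They include the target sites, and $m\to\infty$.
- *Random design.* The $t_i$ are independent, uniform on $D$ and independent of $Z$, and $k(\log k)/m+k^2/n\to0$.

Let $S_N$ be the sum of $N$ independent steps with density proportional to $K(\cdot/h)$, and let $U$ be uniform on $D$ and independent of the steps. Under the grid design, both laws are taken on the grid. The following two facts are proved in Appendices 1 and 2.

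**Proposition 1** *Assume (ii)–(iv), with any order. Under the grid design, the donors have the law of*
$$u_j=U+\tilde s_j \pmod{\lambda\mathbb Z^d},\qquad \tilde s_j=s_j+S_{j-1}.\tag{1}$$
*Under the random design, the unconditional law of the donors of two replicates is within total variation distance $O(k(\log k)/m+k^2/n)$ of that of two independent copies of (1).*

The center of mass in step 1 moves whenever a site is removed. Nevertheless, the resulting order is almost exactly radial. Write $H(r)=|A\cap B(0,r)|$ and $\epsilon=(\log R)^{-2}$.

**Proposition 2** *Under (iii), the center-out order satisfies*
$$\max_{j\le(1-\epsilon)k}\left|\frac jk-H\left(\frac{|s_j|}R\right)\right|=o(R^{-1}),\qquad \max_{j\le k}\left|\frac jk-H\left(\frac{|s_j|}R\right)\right|=o(1).\tag{2}$$

Thus two sites at unit distance are typically about $k/R$ steps apart. The variance that the walk accumulates between them is measured by
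$$\tau_n=\kappa h^2k/R.$$

**Remark 1** The periodic reduction is our addition, made so that the walk cannot leave the window. When $R/\lambda\to0$, the results below hold equally without it (see Appendix 1).

## 3 Limit behavior of the replicates

Let $\bar Z$ be the mean of the data. Both $\lambda^{d/2}(\bar Z-\mu)$ and $R^{d/2}(k^{-1}\sum_jZ(s_j)-\mu)$ converge in law to $N(0,\sigma^2)$, as shown in Appendix 4. Their Bootstrap counterpart is
$$T^*=R^{d/2}\Big(\frac1k\sum_{j=1}^kZ^*(s_j)-\bar Z\Big).$$
We write $T^*\Rightarrow\mathcal L$ if the conditional law of $T^*$ given the data converges weakly to $\mathcal L$ in probability. The Bootstrap is *consistent* if $T^*\Rightarrow N(0,\sigma^2)$.

For $0<\tau<\infty$, define
$$w_\tau(x)=\int_A\exp\left(-\frac{2|x\cdot y|}{\tau|y|H'(|y|)}\right)dy,\qquad \Gamma(\tau)=\int C(x)w_\tau(x)\,dx.\tag{3}$$
Set $w_0=0$ and $w_\infty=1$, so that $\Gamma(0)=0$ and $\Gamma(\infty)=\sigma^2$.

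The exponential in (3) is the characteristic function of a Cauchy law on a line through the origin. Hence $\Gamma(\tau)$ is an average of the Fourier transform $\hat C\ge0$ over such lines. Since $\hat C$ is continuous and $\hat C(0)=\sigma^2$, we have $\Gamma(\tau)>0$ for all $\tau>0$. If $C\ge0$, then also $\Gamma(\tau)<\sigma^2$ for finite $\tau$.

**Theorem 1** (small target region) *Assume (i)–(iv), the center-out order, $R/\lambda\to0$ and $\tau_n/R\to0$. If $\tau_n\to\tau\in[0,\infty]$, then*
$$T^*\Rightarrow N\big(0,\sigma^2+\Gamma(\tau)\big).$$
*Hence, in this range, the Bootstrap is consistent if and only if $\tau_n\to0$. When $\tau_n\to\infty$, the limit is $N(0,2\sigma^2)$.*

**Theorem 2** (whole window) *Assume (i)–(iv), the center-out order and $G=D$.*

*(a) If $\tau_n/R\to0$ and $\tau_n\to\tau\in[0,\infty]$, then $T^*\Rightarrow N(0,\Gamma(\tau))$.*

*(b) If $\tau_n/R\to\zeta\in(0,\infty)$, then $T^*\Rightarrow N(0,s^2)$ holds for no $s\ge0$.*

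*(c) If $\tau_n/R\to\infty$, then $T^*\to0$ in probability.*

*Hence the Bootstrap is consistent if $h^2k/R\to\infty$ and $h^2k/R^2\to0$. When $C\ge0$, both conditions are also necessary.*

Next, let $\gamma=C(0)-C$. We say that the replicates have *limiting variogram* $\gamma^*$ if, for every continuous $\chi$ of compact support,
$$\frac1{2k\nu}\sum_{j,l}\chi(s_l-s_j)\,E\big[(Z^*(s_l)-Z^*(s_j))^2\big]\to\int\chi\gamma^*.\tag{4}$$
The expectation covers both the data and the resampling. Let $\mathcal N$ be a standard normal vector in $\mathbb R^d$.

**Theorem 3** *Assume (i)–(iv), the center-out order and $\tau_n\to\tau$. For finite $\tau$, the limiting variogram is*
$$\gamma_\tau(x)=\int_AE\,\gamma\Big(x+\sqrt{\tau H'(|y|)\,|x\cdot y|/|y|}\;\mathcal N\Big)\,dy.$$
*For $\tau=\infty$, it is the constant $C(0)$.*

For small regions, both distortions can be removed by changing step 1. Enclose $G$ in a cube whose side is the smallest possible power of two, and bisect it repeatedly down to unit cubes. Call an order *dyadic* if the sites in each of these cubes receive consecutive labels. The Hilbert curve gives such an order; for its use in particle resampling, see Gerber et al. (2019).

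**Theorem 4** *Assume (i)–(iv).*

*(a) If $R/\lambda\to0$, the order is dyadic and $h^2k(\log R)^2/R^2\to0$, then the Bootstrap is consistent and the limiting variogram is $\gamma$.*

*(b) If $C$ is twice continuously differentiable, no order yields the limiting variogram $\gamma$ unless $h^2\nu\to0$.*

In the plane, $h^2\nu=h^2k/R^2$, so the range in (a) is the best possible up to the logarithmic factor. Theorems 1 and 2 are proved in Appendices 3 and 4, and Theorems 3 and 4 in Appendix 5.

**Remark 2** The following interpretation is not used in the proofs. Along each ray, the donors advance like a Brownian motion with unit drift. Its occupation density at a given level is exponential, with second moment 2 and variance 1, and decorrelates over distances of order $\tau_n$. A small region sees the second moment. On the whole window, centering at $\bar Z$ leaves only the variance. The scheme thus imitates the exponential weights of Rubin (1981), on spherical shells, with an exponential lag window like that of Politis and Romano (1994).

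**Remark 3** The smoothed version of the scheme adds independent centered noise of bounded variance to each $Z^*(s_j)$. This changes $T^*$ by $O_P(\nu^{-1/2})$, so the conclusions about $T^*$ apply to it as well.

## 4 Application examples

Take a planar Gaussian process with a spherical covariance and no nugget. It has finite range, so (i) holds, and $C\ge0$. Let $R$ run through the perfect squares, and let the target sites form a grid of spacing $R^{-1/2}$ on the square $G$, so that $k=R^3$. Observe the process on a grid of spacing $R^{-2}$ and choose $h=R^{-b}$, with $0<b<2$. Then $\tau_n=\kappa R^{2-2b}$, and the theorems give Table 1.

**Table 1** Variance of the limit law of $T^*$, whose correct value is $\sigma^2$. A dash marks a case not covered by the theorems

| Bandwidth exponent | $\lambda=R^2$, center-out | $\lambda=R^2$, dyadic | $\lambda=R$, center-out |
|---|---|---|---|
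| $1<b<2$ | $\sigma^2$ | $\sigma^2$ | $0$ |
| $b=1$ | $\sigma^2+\Gamma(\kappa)$ | $\sigma^2$ | $\Gamma(\kappa)$ |
| $1/2<b<1$ | $2\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
| $b=1/2$ | – | – | no centered normal limit |
| $0<b<1/2$ | – | – | $0$ |

In the third row, the bandwidth is negligible even relative to the spacing of the target sites. Yet for $\lambda=R^2$, the center-out order gives intervals for $\mu$ that are too long by a factor $\sqrt2$. A nominal level of 95% becomes a limiting coverage of 99.4%, and relabeling the sites restores the nominal level.

The results also cover the marginal distribution function at a continuity point $x$. It suffices to apply them to the process $I_{\{Z(s)\le x\}}$, provided its covariance has a positive integral.

## 5 Conclusions

With many target sites, the order in the sequential Bootstrap affects the limit law. Under the center-out rule and the hypotheses of Sect. 2, the bandwidths with $R\ll h^2k\ll R^2$ flatten the variogram and double the variance on a small region. The same bandwidths give a consistent Bootstrap for the mean on the whole periodic window. Agreement between the variograms of the data and the replicates is therefore not a reliable guide to validity for the mean.

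Our analysis does not cover trends, nugget effects or nearest-neighbor bandwidths. For the random design, it requires the number of data within one bandwidth to dominate $k\log k$. The grid design needs no such condition, and we do not know how far it can be relaxed.

## Appendix 1: The random walk representation

The symbol $\lesssim$ hides constants independent of $n$ and of the indices. The constant $c>0$ may decrease from one formula to the next. Put
$$\|g\|=\sum_{z\in\mathbb Z^d}\sup_{z+[0,1)^d}|g|,\qquad g^\circ(x)=\sum_{z\in\mathbb Z^d}g(x+\lambda z),$$
and let $W$ be the space of continuous functions with $\|g\|<\infty$. By truncation, functions of compact support are dense in $W$. By convolution with an approximate identity, so are those whose Fourier transform has compact support. Davydov's covariance inequality gives $|C(x)|=O(|x|^{-a(\ell-2)/\ell})$, so $C\in W$.

**Bounds for the walk.** The steps are symmetric and bounded by $h$. Their covariance is $v$ times the identity, where $v/(\kappa h^2)\to1$, so from now on we may take $\tau_n=vk/R$. Their characteristic function satisfies
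$$0\le\varphi(\omega)\le e^{-v|\omega|^2/3},\qquad|\omega|\le1/h.\tag{5}$$
We claim that
$$P(|x+S_N|\le1)\lesssim p_{vN}(x),\qquad p_t(x)=(1+t)^{-d/2}e^{-c|x|^2/(1+t)}.\tag{6}$$
Esseen's (1968) inequality bounds the probability by a constant times $\int_{|\omega|\le1}|\varphi|^N\lesssim(1+vN)^{-d/2}$. If $|x|\ge2$, one of the two halves of the sum must have norm at least $|x|/4$. Applying Hoeffding's inequality to that half, and the previous bound to the other, proves (6). Only $h\le1$ and $v\asymp h^2$ were used.

We will need three elementary bounds:
$$p_t(x)\lesssim(1+|x|)^{-d}e^{-c|x|^2/(1+t)},\tag{7}$$
$$\int_{|x|=r}p_t(x-y)\,dx\lesssim(1+t)^{-1/2}e^{-c(r-|y|)^2/(1+t)},\tag{8}$$
$$\sum_{z:\,|x+\lambda z|>\lambda}p_t(x+\lambda z)\lesssim\lambda^{-d}.\tag{9}$$
For (8), note that the part of any sphere inside a ball of radius $\rho$ has area $O(\rho^{d-1})$. For (9), compare the sum with an integral.

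For $g\in W$, uniformly in $x$ and $N$,
$$Eg(x+S_N)=Eg(x+\sqrt{vN}\,\mathcal N)+o(1).\tag{10}$$
This follows from Lindeberg's theorem for bounded $vN$, and from (6) for large $vN$. If $vN\to\infty$, then uniformly in $x$,
$$(2\pi vN)^{d/2}Eg(x+S_N)=e^{-|x|^2/(2vN)}\int g+o(1).\tag{11}$$
When $\hat g$ has compact support, (11) follows by Fourier inversion, with (5) providing domination. By (6), it extends to all of $W$.

**Proof of Proposition 1.** The grid modulo $\lambda$ is a group containing the target sites. Hence the first donor is uniform, and the errors $u_{j+1}-u_j-(s_{j+1}-s_j)$ are independent of it and of each other, with the stated law.

For the random design, consider the $2k-2$ normalizing sums used by two replicates. Divide those of step 2 by $nm$ and the others by $m$, and call the results $\Sigma_i$. On the event that all $2k$ indices are distinct, the donors have a density. Its ratio to the density of two independent copies of (1) is
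$$\prod_{i<2k}\Big(1-\frac in\Big)\,E'\prod_i\Sigma_i^{-1}\ \ge\ 1-\frac{2k^2}n-\sum_i(E'\Sigma_i-1)_+.$$
Here $E'$ fixes $2k$ design points at the donors and integrates out the rest, and we used $1/x\ge e^{1-x}$.

For step 2, $E'\Sigma_i\le1+O((n+k^2)/(nm))$. For step 3, $(E'\Sigma_i-1)_+$ is at most $O(1/m)$ times the number of donors in the current kernel window. Apply (6) and (9) to $S_N/h$, with period $\lambda/h$. Under (1), that number of donors has expectation at most a constant times
$$\sum_{N\le k}(1+N)^{-d/2}+kh^d/\lambda^d\lesssim\log k+km/n.$$
Integrating the lower bound for the ratio proves the proposition. ∎

For Remark 1, observe that omitting the periodic reduction can only decrease the normalizing sums. Every path that does not wrap around $D$ therefore becomes at least as likely. A path wraps with probability $O((R+\sqrt{vk})/\lambda)+o(1)$, which tends to zero in Theorems 1 and 4(a). Remark 1 is to be understood in this range, $h^2k=o(\lambda^2)$.

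## Appendix 2: Stability of the center-out order

Let $r_A$ be the circumradius of $A$. The function $H$ is Lipschitz, with a continuous positive derivative on $(0,r_A)$. Put $\eta=\delta+R^{-1/2}$, so that $\eta/\epsilon^2\to0$.

For a ball $B=B(x_0,r)$ with $|x_0|\le1$ and $r\le Rr_A-1$, or with $x_0=0$ and any $r$, we have
$$\#\{j:s_j\in B\}=kH(r/R)+O(k\eta/R),\qquad\sum_{s_j\in B}s_j=\nu\int_{G\cap B}x\,dx+O(k\delta).\tag{12}$$
Both relations follow by replacing sites with their cells, once we check that $|G\cap B(x_0,r)|=|G\cap B(0,r)|+O(R^{d-3/2})$.

If $G$ is a ball, the two volumes are equal. If it is a cube, each partial derivative in $x_0$ is the difference of the areas that $B$ cuts from two opposite faces, and this vanishes at $x_0=0$. As $x_0$ moves in the unit ball, the centers of the sections move by $O(1)$. Their squared radii change by $O(R)$, so their radii change by $O(R^{1/2})$. The derivative is therefore $O(R^{d-3/2})$, as required.

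Let $\rho_1\le\dots\le\rho_k$ be the sorted norms of the sites. By (12),
$$j/k=H(\rho_j/R)+O(\eta/R).\tag{13}$$
In particular, $\rho_j\le Rr_A-1$ for $j\le k'=\lfloor(1-\epsilon)k\rfloor$.

Let $c_j$ be the center of mass of $s_j,\dots,s_k$. If $|c_i|\le M$ for all $i\le j$, then
$$\big||s_j|-\rho_j\big|\le2M.\tag{14}$$
Indeed, one of the $j$ sites of smallest norm is available at step $j$, which gives the upper bound. For the lower bound, one of $s_1,\dots,s_j$ has norm at least $\rho_j$ and was chosen while $s_j$ was available.

It remains to control $c_j$. Put $n_j=k-j+1$, $r_j=|s_j-c_j|$ and
$$L_j=\sum_{l\ge j}\big(\rho_l^2-|s_l-c_j|^2\big)=\sum_{i<j}\big(|s_i|^2-\rho_i^2\big)+n_j|c_j|^2.\tag{15}$$
The last sum is nonnegative, so $L_j\ge n_j|c_j|^2$. The updating formula for a sum of squares gives
$$L_{j+1}-L_j=\frac{n_j}{n_j-1}r_j^2-\rho_j^2.\tag{16}$$

We prove by induction that $L_j\lesssim k\eta/\epsilon$ for $j\le k'$. Since $n_j\ge\epsilon k$, this bound implies $|c_j|^2\lesssim\eta/\epsilon^2\to0$. Initially, $L_1=O(k\delta^2)$. Suppose the bound holds up to $j$, so that $|c_i|\le1$ for $i\le j$.

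*Case 1: $r_j\le\rho_j-\eta$.* Then $\rho_j^2-r_j^2\ge\eta r_j$, while $r_j/(n_j-1)\lesssim R/(\epsilon k)=o(\eta)$. Hence $L_{j+1}\le L_j$.

*Case 2: $r_j>\rho_j-\eta$.* All sites in the open ball $B=B(c_j,(\rho_j-\eta)_+)$ have been visited. By (12) and (13), only $O(k\eta/R)$ other sites have been visited. The sum of all the sites is $O(k\delta)$, so
$$-n_jc_j=\nu\int_{G\cap B}x\,dx+O(k\eta).$$
The integral has a nonnegative inner product with $c_j$, because $x\in B$ and $x\cdot c_j<0$ imply $-x\in B$. Therefore $|c_j|\lesssim\eta/\epsilon$.

It follows that every site of norm below $\rho_j-O(\eta/\epsilon)$ has been visited. The visited set thus differs from a set of $j-1$ sites of smallest norm in $O(k\eta/(\epsilon R))$ elements. By (14), all these elements have norm $\rho_j+O(1)$. Then (15) gives $L_j\lesssim k\eta/\epsilon$. Finally, $r_j\le\rho_j+3$, so the increment (16) is at most $O(R)=O(k\eta)$.

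The constants in Case 2 use only $|c_i|\le1$, so the induction closes. Now (13) and (14) give the first part of (2). The second follows because $|s_j|\ge|s_{k'}|-2$ for $j>k'$. ∎

## Appendix 3: Self-intersections of the walk

In this appendix the order is center-out unless stated otherwise. Let
$$J=\{j:\epsilon k\le j\le(1-\epsilon)k\},\qquad f_j=\min(j,k-j)/k,\qquad\Lambda_j=\log(2/f_j).$$
Note that $\sum_{j\in J}\Lambda_j^2\lesssim k$. Define
$$Q(g)=\frac1{k\nu}\sum_{j,l\in J}g(\tilde s_l-\tilde s_j).$$
We will prove that, if $\tau_n\to\tau$ and $\tau_n/R\to0$, then for all $g\in W$,
$$Q(g)\to\int g\,(1+w_\tau)\quad\text{in }L^1.\tag{17}$$

**Uniform bounds.** These hold for any $\tau_n$. Write $r_{jl}=||s_l|-|s_j||$ and $H_{jl}=R|H(|s_l|/R)-H(|s_j|/R)|$. Uniformly in $j,l\in J$,
$$v|l-j|=\tau_n(H_{jl}+o(1)),\qquad f_jr_{jl}\lesssim H_{jl}\lesssim r_{jl}.\tag{18}$$
The equality follows from (2). For the lower bound, $H^{1/d}$ is concave by the Brunn–Minkowski inequality. Comparing its chords with the chord ending at $r_A$ gives $|H(r')-H(r)|\gtrsim H(r)(1-H(r))|r'-r|$ on $[0,r_A]$.

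We also use the classical Green function of Brownian motion with drift,
$$\int_0^\infty(2\pi\theta r)^{-1/2}e^{-(r-z)^2/(2\theta r)}\,dr=e^{(z-|z|)/\theta},\qquad\theta>0,\ z\in\mathbb R.\tag{19}$$

We claim that, for $j\in J$,
$$\sup_y\frac1\nu\sum_{l\in J}E|g|^\circ(\tilde s_l-\tilde s_j+y)\lesssim\|g\|\Lambda_j.\tag{20}$$
Dominate $|g|$ by a combination of indicators of unit balls. By (9), all but boundedly many periodic images contribute $O(\|g\|)$ in total. By (6), it then suffices to bound $\nu^{-1}\sum_{l\in J}p_{v|l-j|}(s_l-y)$ uniformly in $y$. We replace each site by its cell.

The integral of $(1+|x-y|)^{-d}$ over a spherical shell of width $w$ is $O(\log(1+w))$. Hence, by (7), the terms with $r_{jl}\le1/f_j$ contribute $O(\Lambda_j)$.

For the other terms, (18) places $v|l-j|/r_{jl}$ within a factor two of one of $O(\Lambda_j)$ numbers $\theta$. By (8), each $\theta$ contributes at most a constant times
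$$\sup_z\int_0^\infty(1+\theta r)^{-1/2}e^{-c(r-z)^2/(1+\theta r)}\,dr.$$
Shifting $r$ by $1/\theta$ and applying (19) bounds this by $\sqrt{\pi/c}$. This proves (20).

Two variants will be needed. First, for any order and any $j$, (7) and (9) give (20) with the sum over all $l$ and with $\log R$ in place of $\Lambda_j$. Second, if $f_j$ is bounded away from zero, then
$$\sup_y\frac1\nu\sum_{l\in J:\,r_{jl}\le w}p_{v|l-j|}(s_l-y)\lesssim\sqrt{w/\tau_n}+o(1).\tag{21}$$
Indeed, for fixed $M$, the terms with $r_{jl}\le1/M$ contribute $O(1/M)$. For the others, $v|l-j|\gtrsim\tau_nr_{jl}$ when $n$ is large, and (8) gives the bound $\int_0^{2w}(\tau_nr)^{-1/2}dr$.

**Concentration.** By (20), it suffices to prove (17) for even $g$ of compact support. If $x=s_l-s_j$ satisfies $|x|>M(1+\tau_n)$, with $M\ge1$, then (6), (7) and (18) give
$$E|g(\tilde s_l-\tilde s_j)|\lesssim|x|^{-d}e^{-c|x|/(1+\tau_n)}.$$
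For each $j$, the sum of these terms divided by $\nu$ is $O(e^{-cM})$. The diagonal contributes $O(1/\nu)$.

What remains of $Q(g)$ is $2k^{-1}\sum_{j\in J}Y_j$, where
$$Y_j=\frac1\nu\sum_{l\in J,\ l>j,\ |s_l-s_j|\le M(1+\tau_n)}g(\tilde s_l-\tilde s_j).$$
By (18), $Y_j$ involves only the $N=O(Mk(1+\tau_n)/R)=o(k)$ steps following $j$. Expand $Y_j^2$, condition on the walk up to the smaller of the two indices, and use (20) twice. This gives
$$\sum_jEY_j^2\lesssim\frac1\nu\sum_{j,l\in J}\Lambda_lE|g(\tilde s_l-\tilde s_j)|\lesssim\sum_{l\in J}\Lambda_l^2\lesssim k.$$
Thus the variance of $k^{-1}\sum_jY_j$ is $O(N/k)\to0$.

**The mean.** Put $I_j=\nu^{-1}\sum_{l\in J}Eg(\tilde s_l-\tilde s_j)$. Fix $y\ne0$ in the interior of $A$, let $e=y/|y|$, and let $j$ be the index whose cell contains $Ry$. By (2), all sites with $x=s_l-s_j$ of norm at most $M(1+\tau_n)$ eventually have indices in $J$. Uniformly over them,
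$$v|l-j|=\tau_n\big(H'(|y|)|x\cdot e|+o(1+|x|)\big).\tag{22}$$

Integrating first orthogonally to $e$, and then applying (19) to each half-line, we find
$$\int_{\mathbb R^d}(2\pi\theta|x\cdot e|)^{-d/2}\exp\Big(-\frac{|z-x|^2}{2\theta|x\cdot e|}\Big)dx=1+e^{-2|z\cdot e|/\theta}.\tag{23}$$

If $\tau<\infty$, put $\theta=\tau H'(|y|)$. Then (10), (22) and the tail bound give
$$I_j\to\int Eg\big(x+\sqrt{\theta|x\cdot e|}\,\mathcal N\big)\,dx.$$
This equals $\int g$ for $\tau=0$. For $\tau>0$, it equals $\int g(z)(1+e^{-2|z\cdot e|/\theta})\,dz$, by (23).

If $\tau=\infty$, consider the terms with $|x|\le M(1+\tau_n)$. By (21), those with $|x\cdot e|<\tau_n/M$ contribute $O(M^{-1/2})+o(1)$. To the others apply (11) and (22), and rescale $x$ by $\tau_n$. We obtain $\int g$ times a Riemann sum for the integrand in (23), with $z=0$ and $\theta=H'(|y|)$. Letting $M\to\infty$ gives $I_j\to2\int g$.

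As functions of $y$, set to zero when $j\notin J$, the $I_j$ are bounded in $L^2(A)$ by (20). We may therefore integrate these limits over $A$, which proves (17). ∎

## Appendix 4: Limit law of the Bootstrap mean

Two published results will be used.

- For a fixed law $\mathcal L$, one has $T^*\Rightarrow\mathcal L$ if and only if two conditionally independent replicates converge jointly, and unconditionally, to $\mathcal L\otimes\mathcal L$ (Bücher and Kojadinovic 2019, Lemma 2.3). The idea goes back to Hoeffding (1952).
- Consider centered arrays indexed by finite subsets of $\mathbb Z^d$ whose sizes tend to infinity. Suppose they are bounded in $L^\ell$ and satisfy the mixing bound in (i). If the variance of the sum is at least a constant times the number of terms, the standardized sum is asymptotically standard normal. This is a case of Jenish and Prucha (2009, Corollary 1).

**Weighted sums.** For a finite signed measure $\Theta$, put
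$$\mathcal Z(\Theta)=R^{-d/2}\int(Z-\mu)\,d\Theta,\qquad\langle\Theta,\Theta'\rangle=R^{-d}\iint C(x-y)\,\Theta(dx)\Theta'(dy).$$
Let $\|\Theta\|_q^q=R^{-d}\sum_z|\Theta|(z+[0,1)^d)^q$. Since $C\in W$, we have $\langle\Theta,\Theta\rangle\lesssim\|\Theta\|_2^2$.

If $\Theta$ is independent of $Z$ and $\|\Theta\|_1+\|\Theta\|_3=O_P(1)$, then
$$Ee^{i\mathcal Z(\Theta)}=Ee^{-\langle\Theta,\Theta\rangle/2}+o(1).\tag{24}$$
By conditioning, it suffices to check this for nonrandom sequences with bounded norms. The unit cubes whose mass lies outside $[1/M,M]$ contribute variance $O(1/M)$. The remaining cubes number $O(MR^d)$, and the integrals over them are bounded in $L^\ell$. Along a subsequence, their normalized sum either has variance tending to zero or satisfies the theorem quoted above. Letting $M\to\infty$ proves (24).

Since $C\in W$, replacing each target site by its cell has a negligible effect in mean square. Likewise,
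$$\lambda^{d/2}\Big(\bar Z-\lambda^{-d}\int_DZ\Big)\to0$$
in mean square. For the grid design this is the same argument, and for the random design the second moment is at most $C(0)\lambda^d/n\to0$. Together with (24), these facts give the normal limits stated at the start of Sect. 3.

**Reduction to quadratic forms.** Let $\beta=0$ if $R/\lambda\to0$, and let $\beta$ be Lebesgue measure on $D$ if $G=D$. In both cases, $R^{d/2}(\bar Z-\mu)=\mathcal Z(\beta)+o_P(1)$. After this replacement, $T^*$ depends only on $Z$ and the donors, which are independent of $Z$. By Proposition 1, we may assume that two replicates follow independent copies of (1). Primes refer to the second one.

Let $\Pi$ put mass $1/\nu$ at each $u_j$ with $j\in J$. By the first variant of (20), the omitted indices contribute variance $O(\epsilon\log R)\to0$. Hence
$$T^*=\mathcal Z(\Pi-\beta)+o_P(1).$$
Clearly $\|\Pi\|_1\le1$. For three ordered indices, the increments on the two sides of the middle one are independent. So (20) gives $E\|\Pi\|_3^3\lesssim k^{-1}\sum_{j\in J}\Lambda_j^2\lesssim1$. Thus (24) applies to all linear combinations of $\Pi-\beta$ and $\Pi'-\beta$.

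If $u_j$ is at distance at least $M$ from $\partial D$, then
$$|C^\circ-C|(u_l-u_j)\le\big(|C|I_{\{|\cdot|\ge M\}}\big)^\circ(\tilde s_l-\tilde s_j).$$
The opposite event has probability $O(M/\lambda)$ given the walk. By (20),
$$\langle\Pi,\Pi\rangle-Q(C^\circ)\to0\quad\text{in }L^1.\tag{25}$$

Suppose now that $\tau_n/R\to0$. We claim that $Q(C^\circ)-Q(C)\to0$ in probability. By (20), we may replace $C$ by a function $g$ of compact support. Choose $M_n\to\infty$ with $\sqrt{vk}\ll M_n\ll R$. By Kolmogorov's inequality, $\max_{j\le k}|S_j|\le M_n$ with probability tending to one. On that event, $g^\circ$ and $g$ can differ at $\tilde s_l-\tilde s_j$ only if $s_j$ is within $3M_n$ of $\partial D$. There are $o(k)$ such indices, and (20) shows that they are negligible.

Consequently, by (17), if also $\tau_n\to\tau$,
$$\langle\Pi,\Pi\rangle\to\sigma^2+\Gamma(\tau)\quad\text{in probability}.\tag{26}$$

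**Proof of Theorem 1.** The donors $u_j$ and $u_l'$ are independent and uniform, so $E|\langle\Pi,\Pi'\rangle|\lesssim(R/\lambda)^d\to0$. By (24) and (26), the two replicates converge to independent $N(0,\sigma^2+\Gamma(\tau))$ variables. The criterion for consistency follows by taking subsequences. ∎

**Proof of Theorem 2.** Now $R=\lambda$. Each $u_j$ is uniform, so $\langle\Pi,\beta\rangle\to\sigma^2$ in $L^1$. Also $\langle\beta,\beta\rangle\to\sigma^2$. Therefore, in $L^1$,
$$\langle\Pi-\beta,\Pi-\beta\rangle=Q(C^\circ)-\sigma^2+o(1).\tag{27}$$

For $\omega\in(2\pi/R)\mathbb Z^d$, put
$$\psi(\omega)=\frac1k\sum_{j\in J}e^{i\omega\cdot\tilde s_j},\qquad\Psi(\omega)=E|\psi(\omega)|^2.$$
As in (25), we may replace $C$ by $C^\circ$ in $\langle\Pi,\Pi'\rangle$. The Fourier series of $C^\circ$ converges absolutely, since $C^\circ$ is continuous with nonnegative coefficients. Hence
$$\langle\Pi-\beta,\Pi'-\beta\rangle=X+o_P(1),\qquad X=\sum_{\omega\ne0}\hat C(\omega)e^{i\omega\cdot V}\psi(\omega)\overline{\psi'(\omega)},$$
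where $V$ is uniform on $D$ and independent of both walks. In the random design, $V=U-U'$ modulo $\lambda$. In the grid design we also add a uniform point of a grid cell, which has a negligible effect because $C\in W$. By orthogonality and (20),
$$EX^2=\sum_{\omega\ne0}\hat C(\omega)^2\Psi(\omega)^2,\qquad\sum_\omega\hat C(\omega)\Psi(\omega)=EQ(C^\circ)\lesssim1.\tag{28}$$

*(a)* By (24)–(27), it suffices to show that $X\to0$ in probability. Since $\hat C$ vanishes at infinity, (28) reduces this to proving $\Psi(\omega)\to0$ along every bounded sequence of nonzero frequencies. We may assume that $|\omega|\sqrt{vk}$ has a limit in $[0,\infty]$.

If the limit is infinite, (5) gives $\Psi(\omega)\le k^{-2}\sum_{j,l}e^{-v|\omega|^2|l-j|/3}\to0$.

If the limit is zero, the walk can be dropped, and $\psi(\omega)=R^{-d}\int_De^{i\omega\cdot x}dx+o_P(1)=o_P(1)$.

Otherwise, $R|\omega|\to\infty$. Split $J$ into $M$ consecutive blocks of nearly equal size, and freeze the walk within each block. This changes $\psi(\omega)$ by $O(M^{-1/2})$ in $L^1$. By (2), the sum $k^{-1}\sum e^{i\omega\cdot s_j}$ over a block equals, up to $o(1)$, the integral of $e^{iR\omega\cdot y}$ over the intersection of $A$ with a fixed shell. This tends to zero by the Riemann–Lebesgue lemma. Since $M$ is arbitrary and $|\psi|\le1$, again $\Psi(\omega)\to0$.

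*(b)* Suppose $T^*\Rightarrow N(0,s^2)$. Apply (24) to all multiples of $(\Pi-\beta)\pm(\Pi'-\beta)$. By the continuity theorem for Laplace transforms, both quadratic forms tend to $2s^2$ in probability. Thus $X\to0$ in probability, and also in $L^1$ by (28).

On the other hand, take $\omega_1=(2\pi/R,0,\dots,0)$. Extracting the corresponding Fourier coefficient in $V$ gives
$$E|X|\ge\hat C(\omega_1)\big(E|\psi(\omega_1)|\big)^2\ge\hat C(\omega_1)\Psi(\omega_1)^2.$$
Here $\hat C(\omega_1)\to\sigma^2$, and by (2),
$$\Psi(\omega_1)\to\int_A\int_Ae^{2\pi i(y_1-y_1')}e^{-2\pi^2\zeta|H(|y|)-H(|y'|)|}\,dy\,dy'.$$
The kernel $e^{-2\pi^2\zeta|t-t'|}$ is strictly positive definite on finite complex measures. The image of $e^{2\pi iy_1}dy$ under $H(|\cdot|)$ is not zero, as is seen by integrating over a small centered ball. So the limit is positive, a contradiction.

*(c)* By (27) and (20), it suffices to prove $EQ(g^\circ)\to\int g$ when $g\in W$ and $\hat g$ has compact support. For $|l-j|\ge k/M$, (5) and $vk/R^2\to\infty$ give, uniformly,
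$$Eg^\circ(\tilde s_l-\tilde s_j)=R^{-d}\sum_\omega\hat g(\omega)e^{i\omega\cdot(s_l-s_j)}\varphi(\omega)^{|l-j|}=R^{-d}\Big(\int g+o(1)\Big).$$
These pairs contribute $\int g+O(1/M)+o(1)$.

Among the remaining pairs, those with $f_j<1/M$ contribute $O(M^{-1}\log M)$, by (20). The others contribute $O(1/M)+o(1)$, by (6), (9) and (21) with $w=Rr_A$. Letting $M\to\infty$ proves (c).

The last assertion of the theorem follows from (a)–(c) by taking subsequences. ∎

## Appendix 5: The variogram and dyadic orders

For any order, uniformly over pairs with $s_l-s_j$ bounded,
$$\tfrac12E\big[(Z^*(s_l)-Z^*(s_j))^2\big]=E\gamma\big(s_l-s_j+\sqrt{v|l-j|}\,\mathcal N\big)+o(1).\tag{29}$$
Indeed, the left side is $E\gamma(u_l-u_j)$, and Proposition 1 applies because $\gamma$ is bounded. When $v|l-j|$ is bounded, $u_l-u_j=\tilde s_l-\tilde s_j$ with probability tending to one, and we use (10). When $v|l-j|\to\infty$, both sides tend to $C(0)$, by (6) and (9).

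**Proof of Theorem 3.** Relation (22) holds for bounded $x$, whatever the size of $\tau_n$. Insert it into (29) and apply bounded convergence in (4). The lags with $x\cdot y=0$ form a null set. ∎

**Proof of Theorem 4(a).** Put $\zeta_n=vk/R^2$, and now define $Q$ with all $k$ indices. Say that a pair of sites has level $i$ if the smallest dyadic cube containing both has side $2^i\ge1$. Since $2^i\lesssim R$, such a pair satisfies
$$v|l-j|\lesssim v\nu2^{id}\lesssim\zeta_n4^i.$$

Consider the pairs with $2^q\le1+|s_l-s_j|<2^{q+1}$. For $b\ge1$, those of level $q+b$ number $O(k\nu2^{qd-b})$, because $s_j$ must lie within $2^{q+1}$ of a face of a dyadic cube of side $2^{q+b-1}$. The same bound holds for $b=0$, if all levels up to $q$ are grouped together. Thus, among pairs at bounded distance, all but $o(k\nu)$ have $v|l-j|=o(1)$. By (29), the limiting variogram is $\gamma$.

Let $g\in W$ have compact support. By (6) and (7), the pairs in class $q$ contribute to $EQ(|g|)$ at most a constant times
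$$\sum_{b\ge0}2^{-b}\min\{1,\,4^{-q}+\zeta_n4^b\}\lesssim4^{-q}+\sqrt{\zeta_n}.$$
There are $O(\log R)$ classes and $\sqrt{\zeta_n}\log R\to0$, so distant pairs are negligible. Hence $EQ(g)\to\int g$.

This limit extends to all $g\in W$. Indeed, by the Cauchy–Schwarz inequality over unit cubes, $|Q(g)|\lesssim\|g\|Q(g_0)$ for any fixed continuous $g_0\ge I_{B(0,\sqrt d)}$ of compact support.

Let $\tilde\Pi$ put mass $1/\nu$ at each $U+\tilde s_j$, and let $\beta_U$ be Lebesgue measure on $U+G$. With probability tending to one no wrapping occurs, so $T^*=\mathcal Z(\tilde\Pi)+o_P(1)$. We have $E\langle\tilde\Pi,\tilde\Pi\rangle=EQ(C)\to\sigma^2$ and $\langle\beta_U,\beta_U\rangle\to\sigma^2$. Since $\max_{j\le k}|S_j|=o_P(R)$, also
$$E\langle\tilde\Pi,\beta_U\rangle=\frac1k\sum_jE\int_GC(\tilde s_j-x)\,dx\to\sigma^2.$$
Therefore $T^*=\mathcal Z(\beta_U)+o_P(1)$. For two replicates, $E|\langle\beta_U,\beta_{U'}\rangle|\lesssim(R/\lambda)^d\to0$, and (24) yields consistency. ∎

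**Proof of Theorem 4(b).** Put $C_t(x)=EC(x+\sqrt t\,\mathcal N)$. The Laplacian of $C$ is bounded, continuous and negative at the origin. Hence $C_t(x)$ decreases strictly in $t\le t_0$, for some $t_0>0$ and all small $x$. For $t\ge t_0$, the spectral representation gives $C_t(x)\le C_{t_0}(0)<C(0)$. On a sufficiently small ball, therefore, $C-C_t\ge0$ for all $t$, and $C-C_t$ is bounded away from zero whenever $t$ is.

Take a nonzero $\chi\ge0$ supported in that ball, and suppose $v\nu\ge c$ along a subsequence. Only $O(k\nu/M)$ pairs have $|l-j|\le\nu/M$. For large fixed $M$, at least half of the weight in (4) thus falls on pairs with $v|l-j|\ge c/M$. By (29), the left side of (4) then exceeds $\int\chi\gamma$ by a fixed amount. ∎
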